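# Harmonic Communication Beats Synchronization in Nonconvex Federated Learning with Similar, Mean-Square Smooth Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is known to keep its synchronous guarantees when clients contact the server at arbitrary times with bounded gaps. We show that unequal gaps can be far better than synchronization. We study nonconvex problems in which all clients sample from one distribution, stochastic gradients have bounded variance and are mean-square smooth, and the target gradient norm is small. For every list of client gaps, we determine the optimal running time up to absolute constants. The harmonic pattern, in which client $i$ communicates every $i$ rounds, turns out to be as fast as letting all clients communicate in every round. A speedup of $M$ over one client costs communication proportional to $M\log M$ with harmonic gaps, against $M^2$ for the best synchronous algorithm. No pattern chosen independently of the problem improves on $M\log M$, and data-dependent timing can save at most the logarithm. The lower bounds hold for all randomized algorithms in high dimension. For linear speedup with fixed patterns, we also give tight bounds for non-identical clients whose losses differ by mean-square smooth functions.

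## 1. Introduction

In federated learning, $N$ clients cooperate through a server to solve

$$\min_x f(x),\qquad f=\frac1N\sum_{i=1}^N f^{(i)},\qquad f^{(i)}(x)=\mathbb E_\theta\,F^{(i)}(x,\theta).$$

Messages are expensive, so one wants the speedup of many clients at a small communication cost.

Avdyukhin and Kasiviswanathan (2021) let each client pick its own communication times, subject to a common gap $\Delta$. They proved that local SGD then satisfies the bounds known for its synchronous version. Their experiments rank several patterns by accuracy per transmitted model. One of these, called *Imbalanced Communication*, gives client $i$ the gap $i$. It has the worst ratio on their non-identical data, and a bound in terms of the largest gap treats it as if every client had gap $N$.

This leaves two questions. Which pattern makes the best use of a communication budget? Can it do better than every synchronous algorithm? We answer both for similar clients with mean-square smooth losses. The imbalanced pattern, suitably scaled, is optimal among all patterns chosen independently of the problem. At linear speedup on identical data it saves a factor of order $N/\log N$ over synchronization.

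### 1.1. Our Model and Results

Time runs in rounds on a global clock. In each round every client evaluates one stochastic gradient, on a fresh sample or on one that it already holds. At the end of the round some clients make a *contact*: they upload, and then they download. A *round trip* is the interval between two consecutive contacts of one client. After $T$ rounds the server outputs $\hat x$. The algorithm *succeeds* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance, in every dimension.

We assume variance at most $\sigma^2$, mean-square smoothness $L$, and initial suboptimality at most $f_{\max}$ (see Section 2.1). Put

$$n=\frac{Lf_{\max}}{\epsilon^2},\qquad b=\frac\sigma\epsilon,\qquad \Lambda=\frac nb=\frac{Lf_{\max}}{\sigma\epsilon}.$$

**Throughout, $1\le b\le n$**, that is, $\epsilon\le\min\{\sigma,Lf_{\max}/\sigma\}$. A single client needs $\Theta(nb)$ rounds (Fang et al., 2018; Arjevani et al., 2023). An algorithm has *speedup $M$* if it succeeds within $nb/M$ rounds.

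A pattern *has gaps* $\Delta_1\le\dots\le\Delta_N$ if client $i$ makes a contact in every $\Delta_i$ consecutive rounds. Set $\Delta_{N+1}=\infty$ and

$$\tau^\star=1+\max_{1\le i\le N}\ \min\left\{\sqrt{\frac{\Delta_{i+1}}{i}},\ \frac bi\right\}.\tag{1}$$

Our first result is that, for identical clients, the optimal time over the worst pattern with these gaps is

$$\Theta(\Delta_1+n\tau^\star)$$

(Theorems 2.2 and 3.2). Thus the $i$th smallest gap matters only after division by roughly $i$. Replacing the common gap $\Delta$ by the *harmonic* gaps $\Delta_i=i\Delta$ changes $\tau^\star$ by a factor of at most $\sqrt2$. It reduces the contacts per round from $N/\Delta$ to at most $(1+\ln N)/\Delta$.

Our second result optimizes over patterns, periodic or not.

**Table 1.** Contacts needed by the best algorithm for speedup $M$ with identical clients. Here $M$ lies between a large constant and a small constant times $\min\{N,b\}$ (Theorem 3.3).

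| Communication pattern | Total contacts |
|---|---|
| Synchronous, or round robin | $\Theta(\Lambda M^2)$ |
| Independent random contacts at a common rate | $\Omega(\Lambda M^{3/2})$ |
| Harmonic | $\Theta(\Lambda M\log M)$ |
| Best pattern independent of the problem | $\Theta(\Lambda M\log M)$ |
| Best data-dependent pattern | $\Omega(\Lambda M)$ and $O(\Lambda M\log M)$ |

Theorem 3.4 covers linear speedup for clients whose losses differ from their average by mean-square $\delta$-smooth functions. The cost of the best fixed pattern then grows by $\Theta(N\delta f_{\max}/\epsilon^2)$.

**Comparison to Local SGD.** Our assumptions are incomparable with those of Avdyukhin and Kasiviswanathan. We need no bound on gradient norms. We do need mean-square smoothness, similar clients, and the ability to evaluate one sample at several points. Our algorithm also differs from local SGD, since it gives different tasks to clients with different gaps.

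### 1.2. Related Work

**Synchronous Communication.** Local SGD was analyzed by Stich (2018), among many others. Woodworth et al. (2021) found the min-max rate of synchronous methods for smooth convex problems with identical data, up to logarithms. For nonconvex mean-square smooth problems, see Khanduri et al. (2021), Murata and Suzuki (2021), and Patel et al. (2022). The last work is closest to ours. For identical clients with common gap $\Delta$, its upper bound on $\mathbb E\|\nabla f\|^2$ contains the term $Lf_{\max}\sqrt\Delta/T$, whereas its lower bound contains $Lf_{\max}/T$. The equal-gap case of Theorem 3.2 shows that $\sqrt\Delta$ is necessary whenever $\Delta\le b^2$.

**Asynchronous Computation.** Optimal running times for workers of unequal speeds are studied by Tyurin (2024; 2026) and Tyurin et al. (2024). These works charge for computation and do not count contacts. Glasgow and Wootters (2020) showed that occasional short delays give an asynchronous SAGA a better bound than its minibatch counterpart. Our separation holds against every synchronous algorithm.

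**Techniques.** Our estimator builds on recursive gradient differences (Nguyen et al., 2017; Fang et al., 2018), nested variance reduction (Zhou et al., 2018), and multilevel Monte Carlo (Giles, 2008). Proposition 2.1 is a discrete square-function inequality in the spirit of Dorronsoro (1985). The lower bound uses the chains, random rotations and soft projections of Carmon et al. (2020) and Arjevani et al. (2023), and the information-flow viewpoint of Woodworth et al. (2018). Tyurin (2025) also uses a chain in which several coordinates must be found before it advances.

**Preliminaries.** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $O,\Omega,\Theta$ hide absolute constants only. Algorithms know the problem parameters and the gaps. In the lower bounds they may use shared randomness and messages of any size.

## 2. Our Algorithm

Client 1 runs gradient descent with an estimated gradient. The estimate has one term for each time scale $2^k$. That term needs about $4^k$ samples, but it can be delivered $2^k$ steps late. Most of the work can therefore be given to clients that rarely communicate.

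Let $K=\lfloor\log_2b\rfloor$. For a sequence of vectors $G(j)$, $j\in\mathbb Z$, define

$$a_k(j)=2^k\left(\left\lfloor\frac{j+1}{2^k}\right\rfloor-1\right),$$

$$P_kG(j)=G(a)+\frac{j-a}{2^k}\big(G(a)-G(a-2^k)\big),\qquad\text{where }a=a_k(j).$$

Thus $P_k$ extrapolates linearly from two old values, and $P_0G=G$. Put $Q_k=P_k-P_{k+1}$ for $k<K$, and $Q_K=P_K$. Then

$$G(j)=\sum_{k=0}^KQ_kG(j).\tag{2}$$

We have $a_k(j)-a_{k+1}(j)\in\{2^k,2^{k+1}\}$. Hence $Q_kG(j)$ uses only the five values $G(a_k(j)-\nu2^k)$, $0\le\nu\le4$.

The algorithm has a parameter $\tau\ge1$, which is a power of two. For identical clients, no level is *global*. For non-identical clients, level $k$ is global if $k=K$ or $2^k\delta>L/200$. Level $k$ is assigned to the clients

$$I_k=\begin{cases}[N],&k\text{ global},\\ \{1\},&k\text{ not global and }2^k\le\tau,\\ \{i:\ 2^{k-1}/\tau<i\le2^k/\tau\},&\text{otherwise.}\end{cases}$$

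---

**Algorithm 1** HarmonicVR

**Parameters:** $m_k=10^4\cdot4^k$, $J=\lceil5n\rceil$, $h=21\cdot10^4\,\tau$. Set $x_j=x_0$ for $j\le0$.

**For** steps $j=-2^K,\dots,J-1$, each lasting $3h$ rounds:

1. At the start of the step, client 1 issues *poll* $(k,j)$ for each $k\le K$ such that $2^k$ divides $j$.
2. At the end of the step, if $j\ge0$, client 1 sets
$$g_j=\sum_{k=0}^KQ_k\widehat G_{k,a_k(j)}(j),\qquad x_{j+1}=x_j-\frac{g_j}{2L}.$$

**Poll $(k,a)$** runs in the background, in three phases of $2^kh$ rounds each:

1. The points $x_{a-\nu2^k}$, $0\le\nu\le4$, travel through the server to the clients in $I_k$.
2. Each of these clients draws $\lceil m_k/|I_k|\rceil$ fresh samples and evaluates every sample at all five points.
3. The five average gradients $\widehat G_{k,a}(a-\nu2^k)$ return through the server to client 1.

A poll with $I_k=\{1\}$ needs no communication.

**Output:** client 1 uploads a uniformly random point among $x_0,\dots,x_{J-1}$.

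---

### 2.1. Convergence Analysis

All clients draw $\theta$ independently from one law, and the losses $F^{(i)}$ may differ. For all $i,x,y$ we assume the following.

i. **Bounded variance:** $\mathbb E\nabla F^{(i)}(x,\theta)=\nabla f^{(i)}(x)$ and $\mathbb E\|\nabla F^{(i)}(x,\theta)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.

ii. **Mean-square smoothness:** $\mathbb E\|\nabla F^{(i)}(x,\theta)-\nabla F^{(i)}(y,\theta)\|^2\le L^2\|x-y\|^2$.

iii. **Bounded suboptimality:** $f(x_0)-\inf f\le f_{\max}$.

Let $\bar F=\frac1N\sum_iF^{(i)}$. The clients are *identical* if $F^{(i)}=\bar F$ for all $i$. They are *$\delta$-related*, where $\delta\le2L$, if every $F^{(i)}-\bar F$ satisfies (ii) with $\delta$ in place of $L$. This is a sample-level form of Hessian similarity. It puts no bound on $\|\nabla f^{(i)}-\nabla f\|$.

Bounding each level's variance separately would lose a factor equal to the number of levels. We avoid this because $Q_k$ vanishes on affine sequences for $k<K$, and a sequence with small increments cannot be far from affine at many scales at once.

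**Proposition 2.1 (Multiscale Bound).** *If $G$ has finitely many nonzero increments, then*

$$\sum_{k<K}4^{-k}\sum_j\|Q_kG(j)\|^2\le2784\sum_j\|G(j+1)-G(j)\|^2.$$

We apply this to $G(j)=\nabla\bar F(x_j,\theta)$. Apart from an additive $J\epsilon^2/50$, the total estimation error is then at most half of $\sum_j\mathbb E\|g_j\|^2$, which the descent inequality absorbs. Appendices A and B give the proofs.

**Theorem 2.2.** *Assume (i)–(iii). Let $\tau$ be the smallest power of two that is at least*

- *$\tau^\star$, for identical clients;*
- *$\tau^\star+\Delta_N(1/b+\delta/L)$, for $\delta$-related clients.*

*Then HarmonicVR succeeds within $O(\Delta_1+n\tau)$ rounds under every pattern with gaps $\Delta_1,\dots,\Delta_N$, even one chosen by an adversary who sees the whole execution.*

*It transmits $O\big((n/\tau)\log(2+b/\tau)\big)$ vectors for identical clients, and $O\big(Nn(1/b+\delta/L)\big)$ more for $\delta$-related clients.*

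**Corollary 2.3.** *Under (i)–(iii), if the clients are identical and client $i$ communicates every $i$ rounds, then HarmonicVR succeeds within $O(n+nb/N)$ rounds.*

By Theorem 3.2, this time is optimal even when all clients communicate in every round.

## 3. Evaluation of Communication Patterns

### 3.1. Hard Instances

Let $A(\ell)$ be the total length of the round trips that have length at most $\ell$ and end by round $T$. Let $R$ be the number of rounds that contain a contact. The next proposition says that a fast algorithm needs enough round trips at every scale.

**Proposition 3.1 (Round-Trip Bound).** *There are absolute constants $0<c<1<C$ with the following property. Suppose that an algorithm succeeds for identical clients under (i)–(iii) within $T=n\tau$ rounds, where $\tau\ge1$. Its pattern may depend on the data. Then for every $r\in[C\tau,cb]$ there is an instance on which, with probability at least $1/2$,*

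$$A(C\tau r)\ge cnr\qquad\text{and}\qquad R\ge cn/r.$$

The instance is a chain of about $n/r$ blocks, each with about $r^2$ coordinates. A stochastic gradient exposes one coordinate of the current block. The next block becomes accessible only to a party that has collected a constant fraction of these coordinates. Running many isolated clients therefore gives no advantage through luck, and no logarithm of $N$ is lost. Appendix C contains all proofs for this section.

**Theorem 3.2.** *Suppose that client $i$ makes contacts exactly at the multiples of $\Delta_i$. Every randomized algorithm that succeeds for identical clients under (i)–(iii) needs $\Omega(\Delta_1+n\tau^\star)$ rounds.*

### 3.2. Compared Approaches

Each scheme below may use any fixed subset of the clients.

- **Synchronous.** All participating clients make their contacts together, at arbitrary times.
- **Round Robin.** All round trips have the same length, with arbitrary fixed offsets.
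- **Random.** Each participating client makes a contact independently with probability $p$ in each round.
- **Harmonic.** Client $i$ makes a contact every $i\Delta$ rounds.
- **Oblivious.** The pattern is drawn from any law that does not depend on the instance. The algorithm may see it in advance.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that the following holds for identical clients under (i)–(iii), whenever $C_0\le M\le\min\{N,b\}/C_0$. The least worst-case expected number of contacts that permits speedup $M$ is*

1. *$\Theta(\Lambda M\log M)$ for oblivious patterns, attained by a harmonic pattern;*
2. *$\Theta(\Lambda M^2)$ for synchronous patterns and for round robin;*
3. *$\Omega(\Lambda M^{3/2})$ for random patterns;*
4. *$\Omega(\Lambda M)$ for arbitrary data-dependent patterns.*

*The lower bounds require only $C_0\le M\le b$.*

**Theorem 3.4.** *There are absolute constants $C_1,N_0$ such that the following holds for $\delta$-related clients under (i)–(iii), whenever $N_0\le N\le b$. The least number of contacts in a fixed deterministic pattern that permits success within $C_1nb/N$ rounds is*

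$$\Theta\left(\Lambda N\log N+\frac{N\delta f_{\max}}{\epsilon^2}\right).$$

*For fixed synchronous patterns it is $\Theta(\Lambda N^2+N\delta f_{\max}/\epsilon^2)$.*

### 3.3. Discussion of Results

**Role of the gaps.** Treat $L,\sigma,f_{\max}$ as constants, and let $T\gtrsim N^2$ with $N$ large. For identical clients, the largest common gap compatible with linear speedup has order $T^{2/3}/N^{4/3}$. With unequal gaps, client $i$ may wait $i$ times as long.

**Message size.** The saving does not come from longer messages. In Theorems 3.3 and 3.4, the number of vectors sent by HarmonicVR obeys the same upper bound as the number of contacts.

**Role of heterogeneity.** In Theorem 3.4, the full factor $N/\log N$ is saved when $\delta/L\lesssim(\log N)/b$. The advantage disappears when $\delta/L\gtrsim N/b$.

## 4. Concluding Remarks

For similar clients with mean-square smooth nonconvex losses, a common gap wastes communication. Only a few clients have to follow the iterates closely, and harmonic gaps provide the right number of clients at each time scale.

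We have not determined whether data-dependent timing can remove the factor $\log M$. We also do not know whether Theorem 3.4 holds when similarity is assumed only for the expected losses. Our constants are large, and we make no claim about practical performance.

# Appendix

## A. Missing Preliminaries

**Lemma A.1.** *Let $G$ have finitely many nonzero increments, and put*

$$B_k=2^{-k}\sum_{a\in2^k\mathbb Z}\|G(a+2^k)-2G(a)+G(a-2^k)\|^2.$$

*Then $\sum_{k\ge0}B_k\le32\sum_j\|G(j+1)-G(j)\|^2$.*

**Proof.** Define

$$v_{k,q}=G((q+1)2^k)-G(q2^k),\qquad w_{k,q}=v_{k,2q+1}-v_{k,2q}.$$

Let $V_k=2^{-k}\sum_q\|v_{k,q}\|^2$ and $E_k=2^{-k}\sum_q\|w_{k,q}\|^2$. Since $v_{k+1,q}=v_{k,2q}+v_{k,2q+1}$, the parallelogram law gives $E_k=2V_k-2V_{k+1}$. Hence $\sum_kE_k\le2V_0$.

The second differences in $B_k$ are the vectors $w_{k,q}$ together with

$$v_{k,2q+2}-v_{k,2q+1}=\tfrac12(v_{k+1,q+1}-v_{k+1,q})-\tfrac12(w_{k,q}+w_{k,q+1}).$$

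Using $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, we get $B_k\le4E_k+\frac34B_{k+1}$. The sum of the $B_k$ is finite, because $B_k\le4V_k\le4\cdot2^{-k}(\sum_q\|v_{0,q}\|)^2$. Summing the recursion gives $\sum_kB_k\le16\sum_kE_k\le32V_0$. □

## B. Missing Details from Section 2.1

**Proof of Proposition 2.1.** Fix $j$ and $k<K$. Write $a=a_k(j)$, $s=(j-a)/2^k\in[0,2)$, and $a_{k+1}(j)=a-e2^k$ with $e\in\{1,2\}$. Let $u_\nu=G(a-\nu2^k)$ and $w_\nu=u_\nu-2u_{\nu+1}+u_{\nu+2}$. Then

$$Q_kG(j)=u_0+s(u_0-u_1)-u_e-\frac{s+e}2(u_e-u_{e+2}).$$

For $e=1$ this equals $(s+1)w_0+\frac{s+1}2w_1$. For $e=2$ it equals $(s+1)w_0+(s+2)w_1+\frac{s+2}2w_2$. By Cauchy–Schwarz,

$$\|Q_kG(j)\|^2\le29\left(\|w_0\|^2+\|w_1\|^2+\|w_2\|^2\right).$$

Each $a\in2^k\mathbb Z$ equals $a_k(j)$ for exactly $2^k$ values of $j$. Therefore $4^{-k}\sum_j\|Q_kG(j)\|^2\le87B_k$. Lemma A.1 finishes the proof, since $87\cdot32=2784$. □

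**Lemma B.1.** *With $\tau$ as in Theorem 2.2, every poll can be carried out on schedule, and it returns before it is used.*

**Proof.** *The groups exist.* The term $i=N$ of (1) gives $\tau\ge b/N$. Thus $2^k/\tau\le N$ for all $k\le K$.

*Messages arrive in time.* Let $k$ be a non-global level with $2^k>\tau$, and let $i\in I_k$. Then $i\ge2$ and $b/(i-1)>\tau$. The term $i-1$ of (1) now forces

$$\Delta_i\le(i-1)\tau^2\le2^k\tau.$$

At a global level, $2^k>b/2$ or $2^k\delta>L/200$, so $\Delta_N\le200\cdot2^k\tau$. In either case a message between clients $1$ and $i$ takes at most $\Delta_1+\Delta_i\le400\cdot2^k\tau\le2^kh$ rounds.

*The computation fits.* For any client $i$, the sum of $2^k/|I_k|$ over the non-global levels with $i\in I_k$ is at most $2\tau$. The sum over global levels is at most $2b/N\le2\tau$. Spread the evaluations of each poll evenly over its second phase. At most one poll per level is active, so the load on client $i$ in any round is at most

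$$\sum_{k:\,i\in I_k}\frac{5\lceil m_k/|I_k|\rceil}{2^kh}\le\frac{10+5\cdot10^4\cdot4\tau}{h}\le1.$$

This is a fractional matching of evaluations to rounds. Hall's theorem gives an integral one, which can be fixed in advance.

Finally, poll $(k,a_k(j))$ ends with step $a_k(j)+2^k-1\le j$. □

**Proof of Theorem 2.2.** By Lemma B.1 the iterates do not depend on the contact times. The running time is at most $3h(J+2^K)+\Delta_1=O(n\tau+\Delta_1)$.

Level $k$ has $O(n/2^k)$ polls. Each sends $O(|I_k|)$ vectors, or none if $I_k=\{1\}$. Summing over the levels gives the stated vector counts.

It remains to bound the error. Sums over $j$ range over $0\le j<J$. Put $Z=\sum_j\mathbb E\|g_j\|^2$, which is finite by (i), (ii) and induction. Extend the iterates by $x_j=x_J$ for $j>J$.

Let $F$ be a loss with mean-square smoothness $L'$. Let $\theta$ be independent of the execution, and put $G_F(j)=\nabla F(x_j,\theta)$. Since $x_{j+1}-x_j=-g_j/(2L)$, Proposition 2.1 gives

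$$\sum_{k<K}4^{-k}\sum_j\mathbb E\|Q_kG_F(j)\|^2\le696\,(L'/L)^2Z.\tag{3}$$

The points of poll $(k,a)$ are determined by polls issued before step $a$. Its own samples are therefore independent of these points. Each term in (3) is thus unchanged if $\theta$ is replaced by a sample of poll $(k,a_k(j))$.

At every non-global level, split each sampled loss as $F^{(i)}=\bar F+(F^{(i)}-\bar F)$. Let $\beta_j$ be the total contribution of the second parts to $g_j$. By (2),

$$g_j-\nabla f(x_j)=\beta_j+\sum_{k=0}^K\xi_{k,j},$$

where $\xi_{k,j}$ is the remaining sampling error of poll $(k,a_k(j))$. It has mean zero given all polls issued at earlier steps. Since $a_0(j)>\dots>a_K(j)$, the errors $\xi_{0,j},\dots,\xi_{K,j}$ are uncorrelated.

For a non-global level $k<K$,

$$\mathbb E\|\xi_{k,j}\|^2\le\frac1{m_k}\mathbb E\|Q_kG_{\bar F}(j)\|^2.$$

For a global level $k<K$, the same bound holds with $\bar F$ replaced by $F^{(i)}$ and the right side averaged over $i\in[N]$. At level $K$, the coefficients of $P_K$ have absolute sum at most $5$, so $\mathbb E\|\xi_{K,j}\|^2\le25\sigma^2/m_K\le\epsilon^2/100$. Applying (3) to $\bar F$ and to each $F^{(i)}$ gives

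$$\sum_j\mathbb E\Big\|\sum_k\xi_{k,j}\Big\|^2\le0.14\,Z+\frac{J\epsilon^2}{100}.$$

For identical clients $\beta_j=0$. Otherwise every non-global level has $k<K$ and $2^k\delta\le L/200$. Jensen's inequality within each poll, (3) for $F^{(i)}-\bar F$, and the triangle inequality over levels give

$$\Big(\sum_j\mathbb E\|\beta_j\|^2\Big)^{1/2}\le\sqrt{696Z}\sum_{k\text{ non-global}}\frac{2^k\delta}L\le\frac{\sqrt{696Z}}{100}.$$

Consequently,

$$\sum_j\mathbb E\|g_j-\nabla f(x_j)\|^2\le2(0.14+0.07)Z+\frac{J\epsilon^2}{50}\le\frac Z2+\frac{J\epsilon^2}{50}.\tag{4}$$

The function $f$ is $L$-smooth, so

$$4L\big(f(x_{j+1})-f(x_j)\big)\le-\|\nabla f(x_j)\|^2-\tfrac12\|g_j\|^2+\|g_j-\nabla f(x_j)\|^2.$$

Summing, taking expectations and using (4), we obtain

$$\frac1J\sum_j\mathbb E\|\nabla f(x_j)\|^2\le\frac{4Lf_{\max}}J+\frac{\epsilon^2}{50}\le\epsilon^2.\qquad\square$$

Corollary 2.3 follows because $\Delta_i=i$ gives $\tau^\star\le1+\max\{\sqrt2,b/N\}$.

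## C. Missing Details from Section 3

### C.1. A Chain of Blocks

Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\varphi(u)=\frac1{1+e^{-u}},\qquad\chi(z)=\omega(10z-6),\qquad\pi(u)=\int_u^\infty\omega(-v-1)\,dv.$$

Thus $\chi=0$ below $0.6$ and $\chi=1$ above $0.7$. Also $\pi\ge0$ and $-1\le\pi'\le0$, with $\pi=0$ on $[-1,\infty)$ and $\pi'=-1$ on $(-\infty,-2]$.

A vector $y\in\mathbb R^{dD}$ has $d$ blocks of $D$ coordinates. Write

$$u_{j,k}=\sqrt D\,y_{j,k},\qquad z_j=\frac1D\sum_{k=1}^D\varphi(u_{j,k}),\qquad z_0=1.$$

For $\theta$ uniform on $[D]$, set

$$\psi(y)=\sum_{j=1}^d\Big(-\chi(z_{j-1})z_j+\frac1D\sum_k\pi(u_{j,k})\Big),$$

$$W_j(y)=\chi(z_{j-1})\Big(1-\omega\Big(400\sum_{l\ge j}(z_l-0.55)_+^2\Big)\Big),$$

$$\Psi(y,\theta)=\psi(y)-\sum_{j=1}^dW_j(y)\big(\varphi(u_{j,\theta})-z_j\big).$$

Then $\mathbb E\Psi(y,\theta)=\psi(y)$.

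For $S\subseteq[d]\times[D]$, call a block *open* if more than $D/20$ of its coordinates belong to $S$. Let $\lambda(S)$ be the last open block, or $0$ if there is none. Put

$$\mathcal Y(S)=\{y:\ |u_{j,k}|<1/10\text{ for all }(j,k)\notin S\}.$$

**Lemma C.1.**

(a) *$\psi(0)-\inf\psi\le d$, the gradient $\nabla\psi$ is $O(1)$-Lipschitz, and $\|\nabla\psi\|\le\Gamma$ for some $1\le\Gamma=O(\sqrt d)$.*

(b) *$\nabla\Psi$ has variance $O(D)$ and mean-square smoothness $O(\sqrt D)$. The variance is zero if $D=1$.*

(c) *If $z_d<0.7$ and $0\le\mu\le0.01$, then $\|\nabla\psi(y)+\mu y\|^2\ge1/1250$.*

(d) *Let $S^+$ consist of $S$, all blocks up to $\lambda=\lambda(S)$, and, if $\lambda<d$, the coordinate $(\lambda+1,\theta)$. On $\mathcal Y(S)$, the function $\Psi(\cdot,\theta)$ depends only on the coordinates in $S^+$.*

**Proof.** (a) We have $\psi(0)\le0$ and $\psi\ge-d$. Each $z_j$, and each average $\frac1D\sum_k\pi(u_{j,k})$, depends only on block $j$ and has gradient and Hessian of norm $O(1)$. As a function of $z\in[0,1]^d$, the sum $\sum_j\chi(z_{j-1})z_j$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule gives both derivative bounds.

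(b) The function $q(z)=\sum_{l\ge j}(z_l-0.55)_+^2$ has a $2$-Lipschitz gradient. Its gradient has norm at most $1/10$ where $400q\le1$. Hence $W_j$ and $\nabla W_j$ are bounded and Lipschitz, with absolute constants.

Let $e_j=\varphi(u_{j,\theta})-z_j$. Then $|e_j|\le1$ and $\|\nabla e_j\|\le\sqrt D$. The mean-square difference between the gradients of $\varphi(u_{j,\theta})$ at $y$ and $y'$ is

$$\sum_k\big(\varphi'(u_{j,k})-\varphi'(u'_{j,k})\big)^2\le D\|y-y'\|^2.$$

By the product rule, $\nabla(W_je_j)$ has norm $O(\sqrt D)$ and is $O(\sqrt D)$-Lipschitz in mean square.

Both $W_j$ and $\nabla W_j$ vanish unless $z_{j-1}>0.6$ and $z_l<0.6$ for all $l\ge j$. At any point this holds for at most one $j$. So at most two terms contribute when two points are compared, and both bounds follow. If $D=1$, then $e_j=0$.

(c) Let $j$ be the first index with $z_j<0.7$. Then $\chi(z_{j-1})=1$. Since $\chi'\ge0$ and all $z_l\ge0$,

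$$\sqrt D\,\partial_{j,k}\psi\le-\varphi'(u_{j,k})+\pi'(u_{j,k}).$$

By Markov's inequality, at least $D/8$ indices $k$ have $\varphi(u_{j,k})\le0.8$, and hence $u_{j,k}<2$. For them the right side is at most $-0.1$, because $\varphi'\ge0.1$ on $[-2,2]$ and $\pi'=-1$ below $-2$. Thus $\sqrt D(\partial_{j,k}\psi+\mu y_{j,k})\le-0.08$ for these indices. Finally, $0.08^2/8=1/1250$.

(d) On $\mathcal Y(S)$, every $j>\lambda$ has $z_j\le0.525+0.475/20<0.55$. The terms containing $\chi(z_j)$ with $j>\lambda$ therefore vanish. For $j\le\lambda$, the factor $W_j$ depends only on blocks up to $\lambda$. If $\lambda<d$, then $W_{\lambda+1}=\chi(z_\lambda)$, and the two terms with index $\lambda+1$ combine into $-\chi(z_\lambda)\varphi(u_{\lambda+1,\theta})$. The penalties $\pi$ vanish on coordinates outside $S$. □

### C.2. Hiding the Coordinates

We allow client-dependent losses here, for use in Theorem 3.4. Let the losses $\Psi^{(i)}(\cdot,\theta)$ average to $\psi$ over $i\in[N]$ and $\theta\in[D]$. Suppose that for each $i,\theta,S$ there is a set $S^+\supseteq S$ such that, on $\mathcal Y(S)$, the loss $\Psi^{(i)}(\cdot,\theta)$ depends only on the coordinates in $S^+$.

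Attach a *knowledge set* to each party, initially empty. A query replaces the client's set $S$ by $S^+$. An upload adds the client's set to the server's, and a download adds the server's set to the client's.

Put $\eta=10^{-3}$, $\varrho=2\Gamma/\eta$, and $\Pi(x)=x/s$, where $s=\sqrt{1+\|x\|^2/\varrho^2}$. For a matrix $U\in\mathbb R^{d'\times dD}$ with orthonormal columns, define

$$F^{(i)}(x,\theta)=\Psi^{(i)}(U^\top\Pi(x),\theta)+\frac\eta2\|x\|^2,\qquad x_0=0.\tag{5}$$

The Jacobian of $\Pi$ is $\mathcal J=(I-\Pi\Pi^\top/\varrho^2)/s$. It has norm at most $1$ and is $O(1/\varrho)$-Lipschitz. For $\Psi^{(i)}=\Psi$, Lemma C.1 therefore gives an absolute constant $C_2\ge1$ such that (5) has suboptimality at most $d$, variance at most $C_2^2D$, and mean-square smoothness at most $C_2\sqrt D$. The variance is still zero when $D=1$.

**Lemma C.2.** *For every algorithm and horizon $T$, there are $d'$ and $U$ such that the following holds with probability at least $7/8$ on instance (5). If the server's final knowledge set misses block $d$, then $\|\nabla f(\hat x)\|\ge1/80$.*

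**Proof.** Draw $U$ uniformly at random, independently of the samples and the algorithm's random seeds. A *skeleton* specifies the pattern and the value of $\theta$ used in each query. The number of skeletons is finite and does not depend on $d'$. A skeleton determines all knowledge sets.

For each skeleton, define an *ideal run* in which the pattern and the values of $\theta$ are forced. (Extend the algorithm arbitrarily to histories that it would never produce.) A query $x$, with $y=U^\top\Pi(x)$, receives the answer

$$\mathcal J(x)\,U\big[\nabla\Psi^{(i)}(y_{S^+},\theta)\big]_{S^+}+\eta x,$$

where the subscript sets all other coordinates to zero. This answer depends on $U$ only through $x$ and the columns in $S^+$. By induction, each party's state in the ideal run depends on $U$ only through the columns in its knowledge set $S$.

Given those columns, any other column is uniform on a sphere in a subspace of dimension at least $d'-dD$. Since $\|\Pi\|\le\varrho$, each query or output of that party satisfies

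$$\mathbb E\,u_{j,k}^2\le\frac{D\varrho^2}{d'-dD}\qquad\text{for }(j,k)\notin S.$$

Take $d'$ large. By Markov's inequality and a union bound, with probability at least $7/8$ every query and output of every ideal run has $y\in\mathcal Y(S)$. On this event the ideal answers are the true stochastic gradients. By induction over the rounds, the real run equals the ideal run of its own skeleton, however that skeleton was chosen. Fix a $U$ for which the event has conditional probability at least $7/8$.

Suppose that the event holds and the server's set misses block $d$. Then $z_d<0.7$ at the output $x$. We have

$$\nabla f(x)=\frac{U\nabla\psi(y)}s+\mu'x,\qquad\mu'=\eta-\frac{\langle\Pi(x),U\nabla\psi(y)\rangle}{\varrho^2s^2}\in\left[\frac\eta2,\frac{3\eta}2\right].$$

If $\|x\|\ge2\varrho$, then $\|\nabla f(x)\|\ge\eta\varrho-\Gamma\ge1$. Otherwise $s^2\le5$, and

$$U^\top\nabla f(x)=\frac{\nabla\psi(y)+\mu's^2y}{s},\qquad 0\le\mu's^2\le0.01.$$

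Lemma C.1(c) gives $\|\nabla f(x)\|^2\ge1/6250>1/80^2$. □

The lemma also applies to a rescaled instance $\alpha F^{(i)}(x/\beta,\theta)$, with the bound $\alpha/(80\beta)$.

### C.3. The Speed of Information

In this subsection the clients are identical and $S^+$ is as in Lemma C.1(d). Let $H(t)$ be the last block that meets any knowledge set after round $t$, with $H(0)=0$. Clearly $H(t)\le t$. Let $\mathrm{Vol}(s,t)$ be the total length of the round trips whose two contacts both lie in rounds $s+1,\dots,t$.

**Lemma C.3.** *If $t-s+\mathrm{Vol}(s,t)\le D/20$, then $H(t)\le H(s)+2$.*

**Proof.** Write $H=H(s)$. Until its first contact in the window, a client gains at most one coordinate of block $H+1$ per query. It makes at most $D/20$ queries, so it cannot open that block. Coordinates of block $H+2$ can therefore be added only by queries that follow a contact of the same client inside the window.

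As long as no party has opened block $H+2$, each such query adds at most one of its coordinates, and nothing from later blocks. A party obtains these coordinates from its own queries, of which there are at most $t-s$, or from queries that were later followed by an upload. The latter lie in round trips inside the window, so there are at most $\mathrm{Vol}(s,t)$ of them. Hence no party opens block $H+2$, and block $H+3$ is not reached. □

**Proof of Proposition 3.1.** Put $c_1=1/(240^2C_2)$, $c=c_1/640$, and $C=1320/c_1$. Take

$$D=\lceil r^2\rceil,\qquad d=\left\lfloor\frac{c_1n}{\sqrt D}\right\rfloor,\qquad\beta=\frac{240C_2\epsilon\sqrt D}L,\qquad\alpha=240\epsilon\beta.$$

Here $r\le\sqrt D\le2r\le2cb$. The instance $\alpha F(x/\beta,\theta)$ has mean-square smoothness at most $L$, suboptimality at most $\alpha d\le f_{\max}$, and variance at most $(240\epsilon C_2)^2D\le\sigma^2$. Since $r\le cn$, we also have $d\ge c_1n/(4r)\ge8$.

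Choose $U$ by Lemma C.2. On the event of that lemma, $H(T)<d$ implies $\|\nabla f(\hat x)\|\ge3\epsilon$. Since the algorithm succeeds,

$$\Pr[H(T)\ge d]\ge\tfrac78-\tfrac19>\tfrac12.\tag{6}$$

Let $\ell=\lceil8T/d\rceil$. Then $\ell\le33\tau r/c_1=C\tau r/40\le D/40$. Partition the rounds greedily into windows. From the endpoint $s$, move to the largest $t\le\min\{T,s+\ell\}$ with $\mathrm{Vol}(s,t)\le D/40$. This always advances, because $\mathrm{Vol}(s,s+1)=0$.

Call the window *cut* if $t+1\le\min\{T,s+\ell\}$, and let $X$ be the number of cut windows. At most $1+T/\ell$ windows are not cut. By Lemma C.3,

$$H(T)\le2+2T/\ell+2X\le d/2+2X.$$

On the event in (6) we therefore have $X\ge d/4$.

For a cut window, $\mathrm{Vol}(s,t+1)>D/40\ge\mathrm{Vol}(s,t)$. So round $t+1$ contains a contact, which gives $R\ge X\ge cn/r$. The round trips counted in $\mathrm{Vol}(s,t+1)$ have length at most $\ell$ and begin in rounds $s+1,\dots,t$. Different cut windows thus count different round trips, and

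$$A(C\tau r)\ge A(\ell)\ge\frac{XD}{40}\ge\frac{dD}{160}\ge cnr.\qquad\square$$

### C.4. Proofs of the Theorems

**Proof of Theorem 3.2.** Suppose that an algorithm succeeds within $T$ rounds.

First, $T\ge\Delta_1$. Otherwise the output has the same law on the two noiseless one-dimensional instances $\frac L2x^2\pm\sqrt{2Lf_{\max}}\,x$. On one of them its expected squared gradient is at least $2Lf_{\max}>\epsilon^2$.

Second, the argument for (6) applies to the noiseless case $D=1$, $d=\lfloor c_1n\rfloor$, whenever $d\ge1$. Since $H(T)\le T$, we get $T\ge\max\{1,\lfloor c_1n\rfloor\}\ge c_1n/2$.

Third, let $\tau=\max\{1,T/n\}$ and $C_3=\max\{C,2/c\}$. We may let the algorithm idle until round $n\tau$. Suppose that some $i$ satisfies

$$\min\left\{\sqrt{\Delta_{i+1}/i},\ b/i\right\}>C_3\tau/c.$$

Then $r=C_3i\tau$ lies in $[C\tau,cb]$, and $C\tau r<\Delta_{i+1}$. Only the first $i$ clients can have round trips this short. So $A(C\tau r)\le in\tau<cnr$, which contradicts Proposition 3.1.

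Hence $\tau^\star=O(\tau)$, and $\Delta_1+n\tau^\star=O(T)$. □

**Proof of Theorem 3.3.** *Upper bounds.* Let $\tau_0=c_2b/M$ for a small absolute constant $c_2$. Use $N'=\lceil b/\tau_0\rceil=O(M)$ clients. If $C_0$ is large, then $\tau_0\ge1$ and $N'\le N$.

Both $\Delta_i=i\lceil\tau_0^2\rceil$ and $\Delta_i=\lceil\tau_0^2\rceil$ give $\tau^\star\le3\tau_0$ and $\Delta_1\le2n\tau_0$. By Theorem 2.2 the time is $O(n\tau_0)$, which is at most $nb/M$ for small $c_2$. Since $n/\tau_0=O(\Lambda M)$, the harmonic pattern makes $O(\Lambda M\log M)$ contacts. Equal gaps make $O(\Lambda M^2)$ contacts, for any offsets.

*Lower bounds.* Apply Proposition 3.1 with $\tau=b/M$. Then $T=n\tau$ and $n/\tau=\Lambda M$. The range $[C\tau,cb]$ is nonempty for large $C_0$.

(1) A round trip of length $g$ contributes $g\int_g^\infty\ell^{-2}d\ell=1$ to $\int_0^\infty A(\ell)\ell^{-2}d\ell$. This integral is therefore at most the number of contacts. For an oblivious pattern the law of $A$ is the same on all instances, so

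$$\mathbb EA(\ell)\ge\frac{cn\ell}{2C\tau}\qquad\text{for every }\ell\in[C^2\tau^2,\ Cc\tau b].$$

Integrating gives at least $\frac c{2C}\Lambda M\ln(cM/C)=\Omega(\Lambda M\log M)$ expected contacts.

(2) Taking $r=cb$ shows that, with positive probability, the round trips have total length at least $c^2nb$. With $N'$ participating clients this total is at most $N'T$, so $N'\ge c^2M$.

Now take $r=C\tau$. A synchronous pattern makes $N'R$ contacts, and $R\ge(c/C)\Lambda M$ with probability at least $1/2$. For round robin, $A(C^2\tau^2)>0$ forces the common length to be at most $C^2\tau^2$. There are then at least $c^2nb/(C^2\tau^2)$ round trips. Both bounds are $\Omega(\Lambda M^2)$.

(3) For a random pattern, $\mathbb EA(\ell)\le N'Tp^2\ell^2$. Taking $r=C\tau$ gives $p=\Omega(1/(\tau^2\sqrt{N'}))$. As in (2), $N'\ge c^2M$. The expected number of contacts is thus $\Omega(N'pT)=\Omega(\Lambda M^{3/2})$.

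(4) The number of contacts is at least $R$. Take $r=C\tau$. □

**Proof of Theorem 3.4.** *Upper bounds.* Let $\tau_0=b/N\ge1$ and

$$\Delta_i=\left\lceil\min\{i\tau_0^2,\ \tau_0L/\delta\}\right\rceil.$$

The minimum is at least $1/2$, so rounding at most doubles it. Hence $\tau^\star+\Delta_N(1/b+\delta/L)=O(\tau_0)$. By Theorem 2.2 the time is at most $C_1n\tau_0$ for an absolute constant $C_1$. The periodic pattern with these gaps makes at most

$$C_1n\tau_0\sum_{i=1}^N\left(\frac1{i\tau_0^2}+\frac\delta{\tau_0L}\right)=O\left(\Lambda N\log N+\frac{N\delta f_{\max}}{\epsilon^2}\right)$$

contacts. Giving all clients the gap $\Delta_1$ yields the synchronous bound.

*Lower bounds.* Identical clients are $\delta$-related. So Theorem 3.3, with $M=N/C_1$ and $N_0$ large, supplies the terms containing $\Lambda$. For the remaining term we split a chain among silent clients, following the approach of Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

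Let $D=1$ and $d=\lfloor c_3\delta f_{\max}/\epsilon^2\rfloor$ for a small absolute constant $c_3$. If $d=0$, the term is $O(N)$ and is already covered. Otherwise, suppose that the pattern has at most $dN/4$ contacts.

Put $t_0=0$. Let $t_j$ be the first round such that $(t_{j-1},t_j]$ contains more than $N/4$ contacts, or $\infty$ if there is none. Then $t_d=\infty$. At least $3N/4$ clients are silent strictly between $t_{j-1}$ and $t_j$. For $N\ge8$ we can choose a set $Y_j$ of $\lceil N/4\rceil$ such clients, disjoint from $Y_{j-1}$. Define

$$\Psi^{(i)}(y)=-\sum_{j:\,i\in Y_j}\frac N{|Y_j|}\chi(z_{j-1})z_j+\sum_j\pi(y_j).$$

These noiseless losses average to $\psi$. They satisfy the hypothesis of Section C.2 with

$$S^+=S\cup\{j:\ i\in Y_j,\ j-1\in S\cup\{0\}\}.$$

The weights are at most $4$, so each embedded loss (5) is $O(1)$-smooth. Rescale with $\alpha/\beta=240\epsilon$, taking $\beta$ to be a large absolute multiple of $\epsilon/\delta$. Every loss is then $(\delta/2)$-smooth, so the clients satisfy (ii) and are $\delta$-related. For small $c_3$, the suboptimality is at most $\alpha d\le f_{\max}$.

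We claim that the server's knowledge set does not contain $j$ before round $t_j$. The first client to upload $j$ belongs to $Y_j$, which proves the claim for $j=1$. For $j>1$, that client is not in $Y_{j-1}$, so it obtained $j-1$ by a download. By induction, the download took place in round $t_{j-1}$ or later. The upload is strictly later still, and the choice of $Y_j$ puts it at round $t_j$ or later.

Since $t_d=\infty$, the server's final set misses coordinate $d$. Lemma C.2 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac78\cdot9\epsilon^2>\epsilon^2$, so the algorithm fails. A successful pattern therefore has more than $dN/4=\Omega(N\delta f_{\max}/\epsilon^2)$ contacts. □
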